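# An Asymptotically Exact Kernel Upper Bound on the Mutual Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce the inverse Gram information (IGI), a closed-form measure of dependence with no parameter other than the window. The kernel mutual information of Gretton, Herbrich and Smola bounds the mutual information of a Parzen window estimate approximately, near independence, and for two scalar variables. For a class of windows that includes the Gaussian and the Laplace, the IGI bounds the same quantity without approximation, for every sample and any number of variables.

We then give conditions under which the bound becomes an equality in the limit. For a fixed Gaussian window and $m$ observations of bounded scalar variables without ties, the gap is at most $Ce^{-c\sqrt m}$. For the same window and i.i.d. random vectors with non-singular marginals, the gap tends to zero under a logarithmic moment condition. Under a polynomial moment condition, the ratio of the two sides tends to one in probability, even at independence. For Laplace windows on the line, the relative gap is $O(\eta^2)$ as the largest spacing $\eta$ between observations tends to zero. The price is a larger eigenvalue problem.

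# Chapter 1. Introduction

Many problems in signal separation require a contrast function, which measures from a sample how far several variables are from independence. A natural choice is the mutual information $\widehat I$ of a Parzen window estimate of the joint density. This integral has no closed form in general, so one looks for expressions in the Gram matrices of the sample that control it.

Gretton, Herbrich and Smola [14] derived such an expression, the kernel mutual information (KMI). Their main result is that, for two scalar variables near independence, the KMI is an approximate upper bound on $\widehat I$. They left open the extension of the bound to more variables and to random vectors, and the convergence of the empirical contrast. Bach [2] later obtained an upper bound valid away from independence, using the quantum relative entropy of covariance operators. Neither bound need approach $\widehat I$ as the sample grows.

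We construct a contrast $\mathcal G$ that satisfies $\mathcal G\ge\widehat I$ for every sample, and whose excess over $\widehat I$ vanishes as the observations fill out their range. For a fixed Gaussian window, the excess decays faster than any power of the sample size in two settings. The first is all samples of bounded scalar variables without ties. The second is almost all i.i.d. samples of random vectors with non-singular marginals and enough moments. To our knowledge, $\mathcal G$ is the first Gram matrix upper bound on $\widehat I$ shown to be asymptotically exact at a fixed window width. It is a new contrast, and we do not claim these properties for the KMI.

Chapter 2 states the problem and reviews earlier bounds, and Chapter 3 defines the new contrast. Our principal results are in Chapter 4: the upper bound in Section 4.1, its tightness in Sections 4.2 and 4.3, a determinant version of the same size as the KMI in Section 4.4, and a comparison with earlier bounds in Section 4.5. Chapter 5 discusses computation, and Chapter 6 concludes. The longer proofs are in Appendix A.

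# Chapter 2. The Parzen window mutual information

This chapter defines the quantity to be bounded (Section 2.1) and surveys what is known about it (Section 2.2).

## 2.1 Problem statement

We observe $n\ge2$ variables, the $s$th in $\mathbb R^{d_s}$, and put $d=\sum_sd_s$. The sample is $z_l=(x_{1,l},\dots,x_{n,l})$ for $l=1,\dots,m$.

For a density $\kappa$, write $\kappa_a(x)=\kappa(x-a)$. We call $\kappa$ an *admissible window* if it is continuous and strictly positive, and $\int\kappa_b^2/\kappa_a<\infty$ for all $a,b$. Examples are the standard Gaussian density in any dimension and the Laplace density $\frac12e^{-|x|}$. Other window widths are obtained by rescaling the data. Each variable has its own admissible window, and $\kappa$ denotes their product on $\mathbb R^d$.

Let $Z_s$ be the set of distinct observed values of variable $s$, and let $Z=Z_1\times\dots\times Z_n$. For $w\in\mathbb R^Z$, put
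$$f_w=\sum_{a\in Z}w_a\kappa_a,\qquad V=\{f_w:w\in\mathbb R^Z\}.$$
Let $p\in\mathbb R^Z$ be the empirical distribution and $q$ the product of its marginals. Then $f_p$ is the Parzen estimate and $f_q$ is the product of its marginals. The *Parzen window mutual information* is
$$\widehat I=D_{\rm KL}(f_p\|f_q).$$

## 2.2 Review of kernel bounds

Let $K_s$ be the Gram matrix of variable $s$ and $\nu_s$ its smallest row sum. Put $H=I-\mathbf 1\mathbf 1^\top/m$ and $\widetilde K_s=HK_sH$. The KMI of two variables, in the form used in practice in [14], is
$$-\tfrac12\log\det\big(I-\widetilde K_1\widetilde K_2/(\nu_1\nu_2)\big).\tag{2.2.1}$$
Its derivation [14, 15] first replaces $\widehat I$ by a Gaussian mutual information that agrees with it to second order at independence. It then bounds the canonical correlations of the Parzen estimate. The kernel generalised variance of Bach and Jordan [4] has a similar interpretation. Fukumizu et al. [12] showed that the population normalised cross-covariance operator determines the $\chi^2$ version of the mutual information.

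The closest result that holds away from independence is that of Bach [2, Section 4.1], stated there for compact domains. Let $\Sigma_w=\sum_aw_a\sqrt{\kappa_a}\otimes\sqrt{\kappa_a}$, an operator on $L^2$. His argument, the monotonicity of quantum relative entropy, gives
$$\widehat I\le\mathcal B:=\operatorname{tr}\Sigma_p(\log\Sigma_p-\log\Sigma_q).\tag{2.2.2}$$
The tightness results of [2] concern window widths tending to zero.

Bounds for general mixtures are also available. Those of Kolchinsky and Tracey [17] become exact for well separated clusters, and those of Nielsen and Sun [18] treat univariate mixtures by subdividing the line. Jung and Gao [16] use Hermite expansions to compare different divergences between Gaussian mixtures, and we use such expansions as well.

# Chapter 3. The inverse Gram information

Section 3.1 defines the contrast, Section 3.2 evaluates its ingredients for the two windows used in [14], and Section 3.3 describes the ideas on which it draws.

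## 3.1 Definitions

The following construction applies to any finite $Z\subset\mathbb R^d$. For $a\in Z$ and $w\in\mathbb R^Z$, define matrices indexed by $Z$:
$$B_a(b,b')=\int\frac{\kappa_b\kappa_{b'}}{\kappa_a},\qquad A_w=\sum_{a\in Z}w_aB_a^{-1}.$$
The translates $\kappa_b$ are linearly independent, because the Fourier transform of $\kappa$ is non-zero near the origin. Hence $B_a$ is positive definite. If $e_a$ is the $a$th unit vector, then $B_ae_a=\mathbf 1$, and so
$$A_w\mathbf 1=w.\tag{3.1.1}$$

**Definition 3.1.1 (Inverse Gram information).** For non-zero vectors $p,q\ge0$ in $\mathbb R^Z$, let
$$\mathcal D_Z(p\|q)=p^\top\log(A_q^{-1}A_p)\,\mathbf 1 .$$
The IGI of a sample is $\mathcal G=\mathcal D_Z(p\|q)$, with $Z,p,q$ as in Section 2.1.

To evaluate this, solve $A_pv_j=\lambda_jA_qv_j$ with $v_i^\top A_qv_j=\delta_{ij}$. All the $\lambda_j$ are positive. By (3.1.1), $\mathbf 1=\sum_j(q^\top v_j)v_j$ and $p^\top v_j=\lambda_jq^\top v_j$. With $\omega_j=(q^\top v_j)^2$, it follows that
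$$\mathcal D_Z(p\|q)=\sum_j\omega_j\lambda_j\log\lambda_j,\qquad\sum_j\omega_j=\|q\|_1,\qquad\sum_j\omega_j\lambda_j=\|p\|_1.\tag{3.1.2}$$

## 3.2 Closed forms

Let $A_{s,l}$ be the matrix $B_a^{-1}$ formed for variable $s$ alone, on $Z_s$, with $a=x_{s,l}$. Since $\kappa$ is a product,
$$A_p=\frac1m\sum_l\bigotimes_sA_{s,l},\qquad A_q=\bigotimes_s\Big(\frac1m\sum_lA_{s,l}\Big).$$

For the Gaussian window, let $K(a,b)=e^{-|a-b|^2/2}$. Then
$$B_a(b,b')=e^{(b-a)\cdot(b'-a)}=\frac{K(b,b')}{K(a,b)K(a,b')}.$$
With $\circ$ denoting the entrywise product, this gives
$$A_w=K^{-1}\circ\big(K\operatorname{diag}(w)K\big).\tag{3.2.1}$$
In this case the IGI is a function of the same Gram matrices as the KMI.

For the Laplace window, direct integration gives
$$B_0(b,b')=\begin{cases}e^b-\frac13e^{-b'}(e^{2b}-e^{-b}),&0\le b\le b',\\ e^b+e^{-b'}-e^{b-b'},&b\le0\le b'.\end{cases}$$
The other cases follow by symmetry and translation.

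## 3.3 Concepts similar to the inverse Gram information

The matrices $B_a$ are those of Barankin's variance bound [5]. Up to subtraction of $\mathbf 1\mathbf 1^\top$, they are the $\chi^2$-divergence matrices of [10]. Averaging local variance bounds over a prior is an established device in Bayesian estimation [7]. The first formula of Lemma 4.1.1 below is the classical variational description of a parallel sum [1].

We also write the KL divergence as an integral of weighted $\chi^2$ divergences, and evaluate the integral through one generalised eigenvalue problem. Bach [3] uses this device with the second moments of a feature map, and obtains *lower* bounds on divergences. Substituting $A_p$ and $A_q$ for those moment matrices gives an upper bound on the divergence between mixtures. Our contribution is this bound and the analysis of its gap.

# Chapter 4. Bounds on the mutual information

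We first prove the upper bound through an exact formula for its gap. We then estimate the gap for Gaussian and Laplace windows, give the determinant version, and compare with Section 2.2.

## 4.1 An upper bound for every sample

For $w\in\mathbb R^Z$ and a non-zero $\mu\ge0$, define
$$F(w,\mu)=w^\top A_\mu^{-1}w,\qquad F_0(w,\mu)=\int\frac{f_w^2}{f_\mu},\qquad\Gamma=F-F_0.$$
Call a family $(\phi_a)_{a\in Z}$ *feasible* if every $\phi_a$ lies in $V$ and $\sum_a\mu_a\phi_a=f_w$.

**Lemma 4.1.1 (Variational form of the gap).** *Let $r=f_w/f_\mu$. With minima taken over feasible families,*
$$F(w,\mu)=\min\sum_a\mu_a\int\frac{\phi_a^2}{\kappa_a},\qquad\Gamma(w,\mu)=\min\sum_a\mu_a\int\frac{(\phi_a-r\kappa_a)^2}{\kappa_a}.$$

*Proof.* Write $\phi_a=f_{w^a}$, so that feasibility means $\sum_a\mu_aw^a=w$. Put $y=A_\mu^{-1}w$. Then
$$\int\phi_a^2/\kappa_a=(w^a)^\top B_aw^a\ge2y^\top w^a-y^\top B_a^{-1}y.$$
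Equality holds for $w^a=B_a^{-1}y$, which is a feasible choice. Summing with weights $\mu_a$ proves the first formula. The second follows because every feasible family satisfies, pointwise,
$$\sum_a\mu_a\frac{(\phi_a-r\kappa_a)^2}{\kappa_a}=\sum_a\mu_a\frac{\phi_a^2}{\kappa_a}-\frac{f_w^2}{f_\mu}.\qquad\square$$

In particular, $\Gamma\ge0$. We will use three further properties of $F$.

- **(F1)** $F$ does not increase when mass is added to $\mu$, or when $Z$ is enlarged and $w,\mu$ are extended by zero. The first operation increases $A_\mu$, and the second enlarges $V$.
- **(F2)** $F$ is subadditive in $(w,\mu)$, since it is the supremum over $y$ of the linear functions $2y^\top w-y^\top A_\mu y$.
- **(F3)** $F(w,\mu)\le\sum_{\mu_a>0}w_a^2/\mu_a$ if $w$ vanishes wherever $\mu$ does. To see this, take $\phi_a=(w_a/\mu_a)\kappa_a$.

Taylor's formula gives
$$\lambda\log\lambda-\lambda+1=\int_0^1(1-t)\frac{(\lambda-1)^2}{1-t+t\lambda}\,dt.$$
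Put $\mu^t=tp+(1-t)q$. Then $A_{\mu^t}^{-1}=\sum_jv_jv_j^\top/(1-t+t\lambda_j)$, and (3.1.2) yields
$$\mathcal D_Z(p\|q)=\|p\|_1-\|q\|_1+\int_0^1(1-t)F(p-q,\mu^t)\,dt.\tag{4.1.1}$$
Applying Taylor's formula pointwise gives the same representation for $D_{\rm KL}(f_p\|f_q)$, with $F_0$ in place of $F$. It also gives it for $\sum_ap_a\log(p_a/q_a)$, with the sum in (F3) in place of $F$. Therefore
$$\mathcal G-\widehat I=\int_0^1(1-t)\,\Gamma(p-q,\mu^t)\,dt,\tag{4.1.2}$$
and, for any non-zero $p,q\ge0$ such that $p$ vanishes wherever $q$ does,
$$\mathcal D_Z(p\|q)\le\sum_ap_a\log(p_a/q_a).\tag{4.1.3}$$

**Theorem 4.1.2 (The IGI bounds the Parzen window mutual information).** *For admissible windows, any $n$, any dimensions and any sample,*
$$\widehat I\le\mathcal G\le(n-1)\log m.$$
*Moreover, $\mathcal G=0$ if and only if $\widehat I=0$, which holds if and only if $p=q$.*

*Proof.* The first inequality follows from (4.1.2). The second follows from (4.1.3) and $q\ge m^{1-n}p$. If $\mathcal G=0$, then $\widehat I=0$. If $\widehat I=0$, then $f_p=f_q$, so $p=q$ by linear independence. If $p=q$, then $\mathcal G=0$ by definition. $\square$

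## 4.2 Tightness for Gaussian windows

By Lemma 4.1.1, the gap measures how well the functions $r\kappa_a$ can be approximated by combinations of windows centred on $Z$. Our first estimates make no probabilistic assumption.

**Theorem 4.2.1 (Gap for a given sample).** *Let all windows be Gaussian. There are constants $C,c>0$, depending only on $n$, for which the following hold.*

1. *In any dimensions, if $Z$ has diameter $\Delta$ and $0<\delta<1$, then*
$$\mathcal G\le2e^{\Delta^2/\delta}\,\widehat I^{\,1-\delta}.$$
2. *If the variables are scalar, each takes at least $N$ distinct values, and $Z$ lies in a ball of radius $R\ge1$, then*
$$\mathcal G-\widehat I\le\exp\big(CR^2-c\sqrt N/R\big).$$
3. *If the variables are scalar, and for each $s$ every point of $Z_s$ has at least $N$ points of $Z_s$ within distance one, then*
$$\mathcal G-\widehat I\le Cm^{3n/2}\exp\big(-cN^{1/3}\big).$$

See Appendix A.3 for the proof. When there are no ties, part 2 applies with $N=m$, however the observations are spaced.

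Part 3 allows the window to shrink. Suppose that the sample is i.i.d., and that each marginal is supported on a bounded interval, with a density bounded below there. For any widths $\sigma_m$ with $(\log m)^4/m\le\sigma_m\le1$, Chernoff's bound shows that almost surely $N$ is eventually at least a constant times $m\sigma_m$. The gap then decays faster than every power of $m$.

We next consider random vectors with unbounded range. Call a law *non-singular* if its absolutely continuous part with respect to Lebesgue measure is non-zero. For a law $\mathbf P$ on $\mathbb R^d$, let $I_\kappa(\mathbf P)$ be the KL divergence between $\mathbf P*\kappa$ and the product of its $n$ marginals. The Gaussian characteristic function has no zeros, so $I_\kappa(\mathbf P)=0$ exactly when the variables are mutually independent.

**Theorem 4.2.2 (Asymptotic exactness for random vectors).** *Let all windows be Gaussian with fixed width. Let $z_1,z_2,\dots$ be i.i.d. with a law $\mathbf P$ whose $n$ marginals are non-singular, and put $d_*=\max_sd_s$.*

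1. *If $\mathbf E\log(1+|z_1|)<\infty$, then almost surely $\mathcal G-\widehat I\to0$ and $\mathcal G\to I_\kappa(\mathbf P)<\infty$.*
2. *If $\mathbf E|z_1|^{7d_*}<\infty$, then almost surely, for all large $m$,*
$$0\le\mathcal G-\widehat I\le\exp\big(-m^{1/(3d_*)}\big).$$
*In addition, $\mathcal G/\widehat I\to1$ in probability, whether or not the variables are independent.*

The proof is in Appendix A.4. The joint law may be singular, and no smoothness is assumed.

## 4.3 Tightness for Laplace windows

For the Laplace window we control the relative error on every sample.

**Theorem 4.3.1 (Relative gap for Laplace windows).** *Let the variables be scalar, with Laplace windows. Let $\eta_s$ be the largest spacing between consecutive points of $Z_s$, taken to be zero if $Z_s$ is a single point. With $\eta=\sum_s\eta_s$,*
$$\widehat I\le\mathcal G\le\Big(1+3^ne^{\eta}(e^{2\eta}-1)^2\Big)\widehat I.$$

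This is proved in Appendix A.5.

## 4.4 A multivariate determinant form

The same matrices give a replacement for the factors $\widetilde K_s/\nu_s$ in the KMI. Suppose that no variable has ties, and define the $m\times m$ matrices
$$S_s=\Big(\sum_lA_{s,l}\Big)^{-1},\qquad\widetilde S_s=HS_sH.$$
For the Gaussian window, (3.2.1) gives $S_s=(K_s^{-1}\circ K_s^2)^{-1}$, where $K_s^2$ is the matrix square. Let $\Lambda$ have diagonal blocks $I$ and off-diagonal blocks $\widetilde S_s^{1/2}\widetilde S_{s'}^{1/2}$, and put $\mathcal M^*=-\frac12\log\det\Lambda$.

**Theorem 4.4.1 (Bound on the Gaussian mutual information).** *For admissible windows and a sample without ties, $\Lambda$ is positive definite, and the following hold.*

1. *For each $s$, let $u_s$ be a finite vector of functions of variable $s$, with finite non-singular covariance under $f_p$. If $\mathbf C$ is the joint covariance of the $u_s$ under $f_p$, then*
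$$-\tfrac12\log\frac{\det\mathbf C}{\prod_s\det\mathbf C_{ss}}\le\mathcal M^*.$$
2. *For $n=2$, let $\rho_j$ be the canonical correlations of $f_p$, that is, the singular values of the kernel $(f_p-f_q)/\sqrt{f_q}$. Let $\tau_j^2$ be the eigenvalues of $\widetilde S_1\widetilde S_2$. With both in decreasing order, $\rho_j^2\le\tau_j^2$ for every $j$, and*
$$\sum_j(\tau_j^2-\rho_j^2)=\Gamma(p-q,q).$$
*In the setting of Theorem 4.2.1(2), this sum is at most $\exp(CR^2-c\sqrt m/R)$.*

The proof is in Appendix A.6. Taking $u_s$ to be the indicators of all but one cell of a grid gives the multivariate bound asked for in [14, Section 7.1], for our normalisation in place of theirs.

## 4.5 Comparison with earlier bounds

A one-parameter example shows that neither (2.2.1) nor (2.2.2) is asymptotically exact.

**Proposition 4.5.1 (Limits on Gaussian data).** *Let the sample be i.i.d. with $x_{1,l}=x_{2,l}\sim N(0,v)$, $v>0$, and use Gaussian windows. Almost surely, as $m\to\infty$:*

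1. *$\mathcal G$ and $\widehat I$ both tend to $-\frac12\log\big(1-v^2/(1+v)^2\big)$.*
2. *$\liminf\mathcal B\ge b(v)$, for a function with $b(v)\sim\frac12v\log2$ as $v\to0$.*
3. *The largest eigenvalue of $\widetilde K_1\widetilde K_2/(\nu_1\nu_2)$ tends to infinity.*

See Appendix A.7. For small $v$, the limit of $\widehat I$ is about $v^2/2$, so $\mathcal B$ exceeds it by a factor of order at least $1/v$. The KMI eventually loses its meaning, since its derivation requires eigenvalues below one.

# Chapter 5. Implementation issues

The matrices in Definition 3.1.1 have order up to $m^n$. This growth in $n$ can be avoided. By the chain rule, $\widehat I$ is the sum over $s=2,\dots,n$ of the Parzen mutual information between $(x_1,\dots,x_{s-1})$ and $x_s$. Bounding each term by its own IGI gives an upper bound on $\widehat I$ from $n-1$ eigenvalue problems of order at most $m^2$. If the joint law is non-singular, each term satisfies the non-singularity hypothesis of Theorem 4.2.2.

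The contrast $\mathcal M^*$ needs only a determinant of order $mn$, as the KMI does, but Theorem 4.4.1 compares it with the Gaussian mutual information rather than with $\widehat I$.

All our results concern exact arithmetic. Gaussian Gram matrices are badly conditioned, so (3.2.1) calls for extended precision. We report no experiments, and claim no speed advantage over numerical integration in low dimensions.

# Chapter 6. Conclusions

The approximate, local bound of [14] can be replaced by an inequality that holds for every sample and any number of random vectors. Under the conditions of Sections 4.2 and 4.3, the inequality becomes an equality in the limit. Under those of Theorem 4.2.2, the Gaussian contrast also converges to a population quantity that vanishes exactly at mutual independence.

We do not know whether the rates are optimal, and we have not proved asymptotic exactness for random vectors with singular marginals. A stable low-rank evaluation of $\mathcal G$ that preserves the upper bound would be needed for large problems.

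# Appendix A. Proofs

## A.1 Standard results

We use the following facts.

- **Remez inequality** [9]. Let $\mathcal C\subset\mathbb R^d$ be a convex body and $E\subset\mathcal C$ a set of positive volume. A real polynomial $P$ of degree at most $N$ satisfies $\sup_{\mathcal C}|P|\le(4d|\mathcal C|/|E|)^N\sup_E|P|$.
- **Bernstein's inequality.** A polynomial of degree at most $N$ that is bounded by one on $[-1,1]$ is bounded by $3^N$ on the complex unit disc.
- **Positivity sets** [11]. The sets $\{g>0\}$, for $g$ in a function space of dimension $v$, have VC dimension at most $v$.
- **$\varepsilon$-net theorem** [8]. Consider a suitably measurable class of VC dimension at most $v$, and an i.i.d. sample of size $m\ge\max(v,8/\varepsilon)$. The sample meets every member of probability at least $\varepsilon$, except with probability at most $2(2em/v)^v2^{-\varepsilon m/2}$.

## A.2 Approximation by Gaussian windows

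Let $\gamma$ be the density of $N(0,2I)$, and let $\|\cdot\|$ be the norm of $L^2(\gamma)$. The Hermite polynomials $h_\alpha(x)=\prod_i\mathrm{He}_{\alpha_i}(x_i/\sqrt2)/\sqrt{\alpha_i!}$ form an orthonormal basis.

In the factor of $L^2(\gamma)$ belonging to variable $s$, define two orthogonal projections. The first, $\Pi_s$, projects onto $\operatorname{span}\{e^{a\cdot x}:a\in Z_s\}$. The second, $Q_s$, projects onto the polynomials of degree at most $k$ in each coordinate. Put
$$\epsilon_s(k)=\|(I-\Pi_s)Q_s\|_{\rm op},\qquad\Pi=\bigotimes_s\Pi_s,\qquad Q=\bigotimes_sQ_s.$$

**Lemma A.2.1 (Reduction to polynomials).** *Let a finite product set $Z$ lie in the ball of radius $R\ge1$ about the origin. For every probability vector $\mu$, every $w$ with $\|w\|_1\le2$ and every integer $k\ge1$,*
$$\Gamma(w,\mu)\le e^{CR^2}\Big(e^{-\sqrt k/(eR)}+\sum_s\epsilon_s(k)^2\Big),$$
*where $C$ depends only on $d$.*

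*Proof.* Put $\vartheta_a=\kappa_a/\kappa=e^{a\cdot x-|a|^2/2}$, and
$$\psi_a=r\vartheta_a=\vartheta_a\frac{\sum_bw_b\vartheta_b}{\sum_b\mu_b\vartheta_b}.$$
The sum $\sum_a\mu_a\psi_a=f_w/\kappa$ is fixed by $\Pi$, so the family $\phi_a=\kappa\,\Pi\psi_a$ is feasible. Also,
$$\frac{\kappa^2}{\kappa_a\gamma}=2^{d/2}e^{-|x|^2/4-a\cdot x+|a|^2/2}\le2^{d/2}e^{3R^2/2}.$$
Lemma 4.1.1 therefore gives
$$\Gamma(w,\mu)\le2^{d/2}e^{3R^2/2}\max_a\|(I-\Pi)\psi_a\|^2.\tag{A.2.1}$$

For real vectors $x,y$ with $|y|\le1/R$, we have $|\vartheta_b(x+iy)|\le e^{R|x|}$. Since $\cos1>\frac12$, we also have $\operatorname{Re}\vartheta_b(x+iy)\ge\frac12e^{-R|x|-R^2/2}$. Thus $\psi_a$ is holomorphic near this tube, and bounded on it by $4e^{3R|x|+R^2/2}$. Cauchy's estimate in coordinate $i$ gives
$$|\partial_i^j\psi_a(x)|\le4\,j!\,R^je^{3R|x|+3+R^2/2}.$$
Using $6R|x|\le|x|^2/8+72R^2$, we obtain $\|\partial_i^j\psi_a\|\le j!R^je^{C_1R^2}$ for all $j\ge0$, where $C_1=C_1(d)$.

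Integration by parts gives
$$\|\partial_i^j\psi_a\|^2=\sum_\alpha2^{-j}\alpha_i(\alpha_i-1)\cdots(\alpha_i-j+1)\langle\psi_a,h_\alpha\rangle^2.$$
When $\alpha_i>k$ and $j\le k/2$, the coefficient is at least $(k/4)^j$. Taking $j=\lfloor\sqrt k/(2eR)\rfloor$, we find
$$\sum_{\alpha_i>k}\langle\psi_a,h_\alpha\rangle^2\le(4j^2R^2/k)^je^{2C_1R^2}\le e^{2+2C_1R^2-\sqrt k/(eR)}.$$
Summing over $i$ bounds $\|(I-Q)\psi_a\|^2$.

The projections $\Pi_s$ commute, so $I-\Pi\preceq\sum_s(I-\Pi_s)$. Hence $\|(I-\Pi)Q\psi_a\|^2\le\sum_s\epsilon_s(k)^2\|\psi_a\|^2$. Finally,
$$\|(I-\Pi)\psi_a\|\le\|(I-Q)\psi_a\|+\|(I-\Pi)Q\psi_a\|,$$
and substitution in (A.2.1) completes the proof. $\square$

To estimate $\epsilon_s(k)$, we use the Bargmann transform [6]. Taking adjoints shows that $\epsilon_s(k)$ is the supremum of $\|Q_su\|$ over unit vectors $u=\sum_\alpha u_\alpha h_\alpha$ with $\Pi_su=0$. For such a $u$, put
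$$U(\zeta)=\sum_\alpha u_\alpha\zeta^\alpha/\sqrt{\alpha!}.$$
This function is entire, and $|U(\zeta)|\le e^{|\zeta|^2/2}$ by the Cauchy–Schwarz inequality. The Hermite generating function gives $U(\sqrt2a)=\int u(x)e^{a\cdot x-|a|^2}\gamma(x)\,dx$. Therefore $U$ vanishes on $\sqrt2Z_s$.

**Lemma A.2.2 (Distinct points on the line).** *If $Z_s\subset\mathbb R$ contains $N\ge200R^2$ points of $[-R,R]$, then $\epsilon_s(k)\le e^{-N}$ for $k\le N/100$.*

*Proof.* The function $U$ has $N$ zeros $\zeta_i$ of modulus at most $\sqrt N/10$. Apply the maximum principle to $U(\zeta)/\prod_i(\zeta-\zeta_i)$ on the disc of radius $\sqrt N$. On the circle $|\zeta|=\sqrt N/10$, this gives
$$|U|\le(2/9)^Ne^{N/2}\le e^{-N}.$$
Parseval's identity on that circle yields $\sum_ju_j^2(N/100)^j/j!\le e^{-2N}$. The weights are at least one for $j\le N/100$. $\square$

**Lemma A.2.3 (Random points in any dimension).** *Suppose that variable $s$ is sampled i.i.d. from a non-singular law. There are a cube $\mathcal C$ and a constant $c>0$ such that, almost surely for all large $m$,*
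$$\epsilon_s(k)\le e^{-k}\quad\text{for all }k\le cm^{1/d_s}.$$
*This remains true if $Z_s$ is replaced by any finite set containing $Z_s\cap\mathcal C$.*

*Proof.* Choose $\mathcal C=[-R_0,R_0]^{d_s}$ with $R_0\ge1$, a set $E\subset\mathcal C$ of positive volume, and $\theta>0$, such that the law dominates $\theta$ times Lebesgue measure on $E$. Below, $L$ denotes constants independent of $m$ and $u$.

Let $N=\lfloor c_0m^{1/d_s}\rfloor$. The sets $\{x\in\mathcal C:P(x)^2>\tau\}$, with $\deg P\le N$ and $\tau\ge0$, have VC dimension at most $(2N+1)^{d_s}$. Take $\varepsilon=\theta|E|/2$. For small $c_0$, the failure probabilities in the $\varepsilon$-net theorem are summable in $m$. Thus, almost surely for large $m$, the sample meets every such set of probability at least $\varepsilon$.

Given $P$, let $\tau$ be the maximum of $P^2$ on $Z_s\cap\mathcal C$. The sample misses the corresponding set, so $P^2\le\tau$ on at least half of $E$. The Remez inequality gives
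$$\sup_{\mathcal C}|P|\le L^N\max_{Z_s\cap\mathcal C}|P|.\tag{A.2.2}$$

Let $U_N$ be the part of $U$ of total degree at most $N$. On $\sqrt2\,\mathcal C$,
$$|U-U_N|^2\le\sum_{j>N}|\zeta|^{2j}/j!\le L^N/N!.$$
Since $U$ vanishes on $\sqrt2(Z_s\cap\mathcal C)$, applying (A.2.2) to $U_N(\sqrt2\,\cdot)$ gives $|U_N|^2\le L^N/N!$ on $[-1,1]^{d_s}$. Bernstein's inequality, used in each coordinate, extends this to the unit polydisc with a larger $L$. Parseval's identity then gives $\sum_{|\alpha|\le N}u_\alpha^2/\alpha!\le L^N/N!$. Hence, for large $N$,
$$\sum_{|\alpha|\le N/2}u_\alpha^2\le L^N\lfloor N/2\rfloor!/N!\le L^N(N/2)^{-N/2}\le e^{-2N}.$$
So $\epsilon_s(k)\le e^{-N}$ for $k\le N/(2d_s)$. Only the points of $Z_s\cap\mathcal C$ were used. $\square$

## A.3 Proof of Theorem 4.2.1

*Part 1.* Write $f=f_p-f_q$ and $g=(f_p+f_q)/2$. The family $\phi_a=f$ is feasible, so $F(p-q,\mu^t)\le\max_a\int f^2/\kappa_a$. Put $\beta=1+1/\delta$. Hölder's inequality and $f^2/g\le4g$ give
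$$\int\frac{f^2}{\kappa_a}\le\Big(\int\frac{f^2}g\Big)^{1-\delta}\Big(4\int\kappa_a(g/\kappa_a)^\beta\Big)^\delta.$$
The first integral on the right is at most $4\int(\sqrt{f_p}-\sqrt{f_q})^2\le4\widehat I$. By convexity, the second is at most
$$\max_b\int\kappa_a(\kappa_b/\kappa_a)^\beta\le e^{\beta(\beta-1)\Delta^2/2}.$$
Thus $F\le4e^{\Delta^2/\delta}\widehat I^{1-\delta}$, and (4.1.1) gives the claim.

*Part 2.* Translate the centre of the ball to the origin. If $N\ge200R^2$, use Lemmas A.2.1 and A.2.2 with $k=\lfloor N/100\rfloor$. For every probability vector $\mu$ and every $w$ with $\|w\|_1\le2$, they give
$$\Gamma(w,\mu)\le\exp(CR^2-c\sqrt N/R).\tag{A.3.1}$$
If $N<200R^2$, the same bound follows with a larger $C$, because $\epsilon_s\le1$ and $\sqrt N/R<15$. Now apply (4.1.2).

*Part 3.* Fix $t<1$ and write $\mu=\mu^t$, so that $\mu_b\ge(1-t)m^{-n}$ for all $b\in Z$. Since $\Gamma(\cdot,\mu)$ is a positive semidefinite quadratic form,
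$$\Gamma(p-q,\mu)\le4\max_b\Gamma(e_b,\mu).$$

Fix $b$ and $\ell\ge1$. The set $Z'=\{a\in Z:\|a-b\|_\infty\le\ell\}$ is a product with at least $N$ points in each factor, and lies in a ball of radius $\ell\sqrt n$. Let $\mu'$ be the restriction of $\mu$ to $Z'$, and put $\mu''=\mu-\mu'$. Use (F1), and apply (A.3.1) on $Z'$ to $\mu'/\|\mu'\|_1$. Since $\Gamma$ is homogeneous of degree $-1$ in its second argument, and $\|\mu'\|_1\ge\mu_b$,
$$F(e_b,\mu)\le F_0(e_b,\mu')+\mu_b^{-1}\exp(C\ell^2-c\sqrt N/\ell).$$
Next, $f_{\mu'}\ge\mu_b\kappa_b$ gives
$$F_0(e_b,\mu')-F_0(e_b,\mu)=\int\frac{\kappa_b^2f_{\mu''}}{f_{\mu'}f_\mu}\le\mu_b^{-2}\int\min(\kappa_b,f_{\mu''})\le4n\mu_b^{-2}e^{-\ell^2/8}.$$
In the last step, we integrate $f_{\mu''}$ over $\|x-b\|_\infty\le\ell/2$ and $\kappa_b$ over the complement.

Choose $\ell=c_1N^{1/6}$ with $c_1$ small. Then $\Gamma(e_b,\mu)\le C\mu_b^{-2}e^{-cN^{1/3}}$, with new constants. We also have $\Gamma(e_b,\mu)\le\mu_b^{-1}$ by (F3), which covers the bounded range of $N$ for which $\ell<1$. The geometric mean of these two bounds gives, again with new constants,
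$$\Gamma(p-q,\mu^t)\le C(1-t)^{-3/2}m^{3n/2}e^{-cN^{1/3}}.$$
This is integrable against $1-t$ in (4.1.2). $\square$

## A.4 Proof of Theorem 4.2.2

*The gap for the inner observations.* Call $z_l$ *inner* if $|z_l|\le R_m:=m^{1/(7d_*)}$. The fraction $\alpha$ of inner observations tends to one almost surely. Let $p',q',\widehat I'$ be the quantities formed from the inner observations alone.

Apply Lemmas A.2.1 and A.2.3 on the set $\prod_s\{a\in Z_s:|a|\le R_m\}$, with $R=\sqrt nR_m$ and $k=\lfloor cm^{1/d_*}\rfloor$. Here $R^2$ has order $m^{4/(14d_*)}$, while $\sqrt k/R$ has order $m^{5/(14d_*)}$. Since $5/14>1/3$, (F1) and (4.1.1) show that, almost surely for large $m$,
$$\mathcal D_Z(p'\|q')\le\widehat I'+\exp(-m^{1/(3d_*)}).\tag{A.4.1}$$
If $\mathbf E|z_1|^{7d_*}<\infty$, the Borel–Cantelli lemma shows that all $m$ observations are eventually inner. This proves the gap bound in part 2.

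*The outer observations.* Write $p=\alpha p'+p''$ and $q=\alpha^nq'+q''$. The vector $q$ assigns mass $m^{-n}$ to each $n$-tuple of indices, and $q''$ includes the tuples $(l,\dots,l)$ with $z_l$ outer. Hence $q''\ge m^{1-n}p''$.

By (F2) and (4.1.1), $\mathcal D_Z$ is subadditive. Using its definition for the inner part and (4.1.3) for the outer part, we get
$$\mathcal G\le\alpha\mathcal D_Z(p'\|q')+(n-1)\alpha\log(1/\alpha)+(n-1)(1-\alpha)\log m.$$

Let $H_2$ be the binary entropy. Draw a point from $f_p$, and condition on whether its mixture component is inner. This does not increase the marginal entropies, and lowers the joint entropy by at most $H_2(\alpha)$. Thus $\alpha\widehat I'\le\widehat I+H_2(\alpha)$. With (A.4.1), this gives
$$\mathcal G-\widehat I\le\exp(-m^{1/(3d_*)})+nH_2(\alpha)+(n-1)(1-\alpha)\log m.$$
For any fixed $T\ge1$ and all large $m$,
$$(1-\alpha)\log m\le\frac{7d_*}m\sum_{l\le m:\,|z_l|>T}\log|z_l|.$$
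Apply the strong law and then let $T\to\infty$. Under the logarithmic moment condition, it follows that $\mathcal G-\widehat I\to0$ almost surely.

*Convergence of $\widehat I$.* Rates are known under stronger assumptions [13], and we include the short argument needed here. Let $J(\nu)$ be the mutual information between $X\sim\nu$ and $X+\xi$, where $\xi$ is an independent standard Gaussian vector. Then
$$J(\nu)=\min_g\int D_{\rm KL}(\kappa_x\|g)\,\nu(dx),$$
with the minimum over densities attained at $g=\nu*\kappa$. Choosing $g\propto(1+|x|)^{-d-1}$ shows that $J(\mathbf P)<\infty$.

Choosing $g=\mathbf P*\kappa$ and using the strong law gives $\limsup J(p)\le J(\mathbf P)$. Weak lower semicontinuity of mutual information gives $\liminf J(p)\ge J(\mathbf P)$. The same holds for each marginal $p_s$. Therefore, almost surely,
$$\widehat I=\sum_sJ(p_s)-J(p)\to I_\kappa(\mathbf P).$$

*The ratio.* If $I_\kappa(\mathbf P)>0$, the claim follows from part 1. Otherwise the variables are independent. Let $\theta_s$ be the sign of the first coordinate of variable $s$, and let $\bar\theta_s$ be its convolution with the window. The function $\bar\theta_s$ is bounded and strictly increasing in that coordinate, so it has positive variance by non-singularity.

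The integral $c_m=\int\theta_1\theta_2(f_p-f_q)$ is the empirical covariance of $\bar\theta_1$ and $\bar\theta_2$. Thus $\sqrt m\,c_m$ has a non-degenerate normal limit. Pinsker's inequality gives $\widehat I\ge c_m^2/2$, so $\widehat I\ge m^{-2}$ with probability tending to one. The gap bound now gives $\mathcal G/\widehat I\to1$ in probability. $\square$

## A.5 Proof of Theorem 4.3.1

The points of $Z_s$ divide the line into intervals, which we call cells. Consider the continuous functions that vanish at infinity and satisfy $u''=u$ inside each cell. Such a function is determined by its values on $Z_s$, so by a dimension count these functions are exactly the span of the windows centred on $Z_s$.

This span has a non-negative basis whose members equal one at a single point of $Z_s$ and zero at the others. On a cell $[0,h]$, the non-zero basis functions are $\sinh(h-x)/\sinh h$ and $\sinh x/\sinh h$. On an unbounded cell there is just one, a decaying exponential. Taking products gives functions $u_b\ge0$, for $b\in Z$, such that $\phi=\sum_b\phi(b)u_b$ for every $\phi\in V$.

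Fix $w$ and $\mu$, and write $f=f_w$, $g=f_\mu$ and $\pi_a=\kappa_a/g$. Since $\sum_a\mu_a\pi_a=1$, the family $\phi_a=\sum_bf(b)\pi_a(b)u_b$ is feasible. It satisfies
$$(\phi_a-r\kappa_a)(x)=\sum_bf(b)u_b(x)\big(\pi_a(b)-\pi_a(x)\big).$$

Let $\bar x$ be the nearest point to $x$ in the smallest box containing $Z$. Then $\pi_a(x)=\pi_a(\bar x)$, and $\|b-\bar x\|_1\le\eta$ whenever $u_b(x)\ne0$. Both $\log\kappa_a$ and $\log g$ are 1-Lipschitz in the $\ell_1$ norm. For such $b$, therefore,
$$|\pi_a(b)-\pi_a(x)|\le(e^{2\eta}-1)\pi_a(x).$$
With $\bar f=\sum_b|f(b)|u_b$, Lemma 4.1.1 gives
$$\Gamma(w,\mu)\le(e^{2\eta}-1)^2\int\bar f^2/g.\tag{A.5.1}$$

We compare $\int\bar f^2/g$ with $\int f^2/g$ on each product of cells. An unbounded coordinate contributes the same factor to both. Over the bounded coordinates, $g$ varies by a factor of at most $e^\eta$.

On a cell of length $h$, the $L^2$ Gram matrix of the two basis functions is proportional to the matrix with diagonal entries $\sinh h\cosh h-h$ and off-diagonal entries $h\cosh h-\sinh h$. For $j\ge1$, the coefficients of $h^{2j+1}/(2j+1)!$ in these expressions are $4^j$ and $2j$, and both vanish for $j=0$. Since $4^j\ge4j$, the off-diagonal entry is at most half the diagonal entry. The condition number is therefore at most $3$, and at most $3^n$ for a product of cells.

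The coefficient vectors of $f$ and $\bar f$ on the product of cells have the same Euclidean norm. Hence $\int\bar f^2/g\le3^ne^\eta\int f^2/g$. By (A.5.1),
$$\Gamma\le3^ne^\eta(e^{2\eta}-1)^2F_0,$$
and integrating in (4.1.2) proves the theorem. $\square$

## A.6 Proof of Theorem 4.4.1

First consider a single variable. Since $B_a(a,a)=1$, the Cauchy–Schwarz inequality gives $y^\top B_a^{-1}y\ge y_a^2$. Equality holds only when $y$ is a multiple of $B_ae_a=\mathbf 1$. Summing over $a$ and using $S_s\mathbf 1=\mathbf 1$, we find $0\preceq\widetilde S_s\prec I$. Thus
$$\Lambda=\big[\widetilde S_s^{1/2}\widetilde S_{s'}^{1/2}\big]_{s,s'}+\operatorname{diag}(I-\widetilde S_s)\succ0.$$

*Part 1.* Normalise each $u_s$ to have mean zero and identity covariance. Write $\kappa_{s,l}$ for the window of variable $s$ centred at $x_{s,l}$. Let $G_s$ be the matrix with $l$th row $m^{-1/2}\int u_s^\top\kappa_{s,l}$. Then $HG_s=G_s$, and $\mathbf C_{ss'}=G_s^\top G_{s'}$ for $s\ne s'$.

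Bessel's inequality and Lemma 4.1.1, applied to variable $s$ alone, give
$$|G_s^\top w|^2\le F_0(w,\mathbf 1)\le w^\top S_sw.$$
Hence $G_sG_s^\top\preceq\widetilde S_s$, and so $G_s=\widetilde S_s^{1/2}W_s$ for some contraction $W_s$.

Let $(Y_s)$ be jointly Gaussian with covariance $\Lambda$, and let the $\xi_s$ be independent standard Gaussian vectors. The vectors
$$W_s^\top Y_s+(I-W_s^\top W_s)^{1/2}\xi_s$$
have joint covariance $\mathbf C$. Each is obtained from the corresponding $Y_s$ through a separate channel. The data processing inequality for the KL divergence proves the claim.

*Part 2.* Let $T_s$ be the Gram matrix of the functions $\chi_{s,l}=\kappa_{s,l}/(\sum_i\kappa_{s,i})^{1/2}$. Lemma 4.1.1 gives $T_s\preceq S_s$. We have
$$\frac{f_p-f_q}{\sqrt{f_q}}=\sum_{l,l'}H_{ll'}\,\chi_{1,l}\otimes\chi_{2,l'},$$
so the $\rho_j^2$ are the eigenvalues of $(HT_1H)(HT_2H)$. The ordered eigenvalues of a product of two positive semidefinite matrices are monotone in each factor. Therefore $\rho_j^2\le\tau_j^2$.

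Finally, $\sum_j\rho_j^2=F_0(p-q,q)$. Viewed as a matrix, $p-q$ equals $H/m$, and $A_q^{-1}=m^2S_1\otimes S_2$. Hence
$$F(p-q,q)=\operatorname{tr}(HS_1HS_2)=\sum_j\tau_j^2.$$
The last assertion is (A.3.1). $\square$

## A.7 Proof of Proposition 4.5.1

Part 1 follows from Theorem 4.2.2, since the smoothed law is Gaussian with correlation $v/(1+v)$.

For part 2, note that $\langle\sqrt{\kappa_a},\sqrt{\kappa_b}\rangle=e^{-(a-b)^2/8}$ for a single variable. By Mehler's formula, the population operator of either marginal has a geometric sequence of eigenvalues. They sum to one, and their squares sum to
$$\mathbf Ee^{-(x-x')^2/4}=(1+v)^{-1/2},$$
where $x,x'$ are independent $N(0,v)$ variables. This geometric distribution therefore has mean $a=(\sqrt{1+v}-1)/2$ and entropy
$$\mathcal S(v)=(1+a)\log(1+a)-a\log a.$$
Since the two variables coincide, the joint operator has entropy $\mathcal S(2v)$.

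The empirical operators converge almost surely in trace norm, and quantum relative entropy is lower semicontinuous. Hence $\liminf\mathcal B\ge b(v):=2\mathcal S(v)-\mathcal S(2v)$. Expanding with $a=v/4+O(v^2)$ gives $b(v)\sim\frac12v\log2$.

For part 3, the largest eigenvalue is $(\|\widetilde K_1\|_{\rm op}/\nu_1)^2$. The ratio $\|\widetilde K_1\|_{\rm op}/m$ tends to the norm of the centred population covariance operator, which is positive. The largest observation tends to infinity, so its row sum in $K_1$ is $o(m)$. Thus $\nu_1/m\to0$. $\square$

# Bibliography

[1] W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 26:576–594, 1969.

[2] F. Bach. Information theory with kernel methods. *IEEE Transactions on Information Theory*, 69(2), 2023. arXiv:2202.08545.

[3] F. Bach. A spectral framework for closed-form relative density estimation. arXiv:2605.10668, 2026.

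[4] F. Bach and M. Jordan. Kernel independent component analysis. *Journal of Machine Learning Research*, 3:1–48, 2002.

[5] E. W. Barankin. Locally best unbiased estimates. *Annals of Mathematical Statistics*, 20:477–501, 1949.

[6] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. *Communications on Pure and Applied Mathematics*, 14:187–214, 1961.

[7] Z. Ben-Haim and Y. C. Eldar. A lower bound on the Bayesian MSE based on the optimal bias function. *IEEE Transactions on Information Theory*, 55(11), 2009. arXiv:0804.4391.

[8] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

[9] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

[10] A. Derumigny and J. Schmidt-Hieber. On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 51(4), 2023.

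[11] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6:899–929, 1978.

[12] K. Fukumizu, A. Gretton, X. Sun, and B. Schölkopf. Kernel measures of conditional dependence. In *Advances in Neural Information Processing Systems*, volume 20, pages 489–496, 2008.

[13] Z. Goldfeld, K. Greenewald, J. Niles-Weed, and Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Transactions on Information Theory*, 66(7), 2020.

[14] A. Gretton, R. Herbrich, and A. Smola. The kernel mutual information. Technical report, 2003.

[15] A. Gretton, R. Herbrich, A. Smola, O. Bousquet, and B. Schölkopf. Kernel methods for measuring independence. *Journal of Machine Learning Research*, 6:2075–2129, 2005.

[16] J. Jung and C. Gao. Sharp inequalities between total variation and Hellinger distances for Gaussian mixtures. arXiv:2602.03202, 2026.

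[17] A. Kolchinsky and B. D. Tracey. Estimating mixture entropy with pairwise distances. *Entropy*, 19(7):361, 2017.

[18] F. Nielsen and K. Sun. Guaranteed bounds on the Kullback–Leibler divergence of univariate mixtures using piecewise log-sum-exp inequalities. arXiv:1606.05850, 2016.
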